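\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\Ex{\mathbb{E}}
\newcommand{\nc}{\mathcal N}
\newcommand{\hc}{\mathcal H}
\newcommand{\bc}{\mathcal B}
\newcommand{\wc}{\mathcal W}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\par\smallskip}

\title{Connected Components of the Space of\\ Phase Retrievable Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The phase retrievable frames of $m$ vectors in $\C^n$ form an open set, which is dense when $m\geq 4n-4$. We count its connected components. For $m\geq 4n-3$ there is only one. For $m=4n-4$ there are $2^{\Theta(n^3)}$. Moreover $2^{\Omega(n^3)}$ of them are almost rigid: a frame in such a component loses phase retrievability under every continuous deformation that moves it by more than a superpolynomially small amount, apart from changes of basis and rescalings of its vectors.
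\end{abstract}

\section{INTRODUCTION}

We identify an ordered system $f_1,\ldots,f_m\in\C^n$ with the $m\times n$ matrix $F$ whose rows are $f_k^*$. It is a {\em phase retrievable frame} if the magnitudes of the entries of $Fx$ determine every $x\in\C^n$ up to a unimodular factor. Let $\Gamma_n^m$ be the set of such frames. We call $F$ and $DFG$ {\em equivalent} when $G$ is invertible and $D$ is invertible and diagonal. Equivalence preserves phase retrievability.

Balan \cite{Bal13} proved that $\Gamma_n^m$ is open. He combined this with the connectedness of the space of all frames to approach the conjecture of \cite{BCMN} that $4n-4$ is the critical cardinality for phase retrieval. His theorem says that a phase retrievable frame can be moved a little. Here we ask how far it can be moved, and whether any two such frames can be joined without losing the property. The answer singles out $4n-4$ in every large dimension.

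\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] If $n\geq2$ and $m\geq 4n-3$, then $\Gamma_n^m$ is connected.
\item[(ii)] There is $c>0$ such that, for all sufficiently large $n$, the number of connected components of $\Gamma_n^{4n-4}$ lies between $2^{cn^3}$ and $2^{33n^3}$.
\item[(iii)] For these $n$ there is a $(4n-4)\times n$ matrix $F_0$, with entries bounded by an absolute constant and with the identity as a submatrix, such that at least $2^{cn^3}$ components consist entirely of frames equivalent to frames within Frobenius distance $4^{-\sqrt n}$ of $F_0$.
\end{enumerate}
\end{theorem}

What is known about $\Gamma_n^m$ near this cardinality concerns its size:
\begin{enumerate}
\item It is empty when $m<4n-O(\log n)$ \cite{HMW}.
\item For $m=4n-4$ it contains explicit frames \cite{BH}, and for $m\geq 4n-4$ it contains a Zariski open dense set \cite{CEHV}.
\item For $m=4n-5$ it is empty if $n=2^k+1$ \cite{CEHV}, but not if $n=4$ \cite{Vin} or $n=6$ \cite{Kim}. Thus the original conjecture is false.
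\item For $m=4n-5$ its Gaussian measure is $O(1/n)$ \cite{Li}.
\end{enumerate}
We know of no earlier lower bound on the number of components in general dimension. Part (i) and the upper bound in (ii) follow by standard arguments from the algebraic setting of \cite{CEHV}. The new results are the lower bound and (iii). They contrast with the connectedness of the spaces of complex unit norm tight frames \cite{CMS}.

In the real case, $2n-1$ vectors are phase retrievable exactly when all maximal minors are nonzero \cite{BCE}. The signs of the minors then distinguish components, and their patterns were counted in \cite{Alon}. We have no such family of global signs in the complex case. Instead we use local pieces of the hypersurface of bad frames, which we call {\em walls}. The difficulty is that a path might go around a wall.

Section \ref{upper} contains the standard part. In Section \ref{constr} we construct a frame $F_0$ extremely close to exponentially many walls. In Section \ref{conf} we show that these walls block every direction transverse to the equivalence class of $F_0$. In Section \ref{count} we count the enclosed regions. Correcting an approximate ambiguity by the implicit function theorem, and attaching four vectors to each new coordinate, are devices also used in \cite{Li}. The exponent $n^3$ arises as it does for quadratic threshold functions \cite{BV}.

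\section{Notations}

By \cite[Lemma 3.2]{Bal13}, $F$ is phase retrievable if and only if the diagonal of $FTF^*$ is nonzero for every nonzero $T$ in the closed cone $\mathcal S^{1,1}=\{xx^*-yy^*\}$.

On $E=\C^2$ put
\[ [z,w]=z_1\bar w_1-z_2\bar w_2,\qquad B(z,w)=\re[z,w],\qquad q(z)=[z,z], \]
and let $\nc=\{q=0\}$ be the cone of {\em null} vectors. We identify $E^p=\C^p\otimes E$ with $p\times2$ matrices. On $E^p$ we let $B(Y,Z)=\sum_kB(Y_k,Z_k)$, while $q$ and linear maps of $E$ act entrywise. If $U\in E^n$ has rank two and $q(FU)=0$, its columns show that $F$ is not phase retrievable.

The matrices $ww^*$, $w\in\nc$, span a real space of dimension three, and any three coming from distinct complex lines form a basis. Hence
\begin{itemize}
\item[(N)] the values of a Hermitian form at three null vectors on distinct complex lines linearly determine its values on $\nc$. If they are zero, the form is a real multiple of $q$.
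\end{itemize}

A {\em configuration} is a tuple $(r,A_1,\ldots,A_4)\in E^5$ with $q(r)>0$ such that the eight vectors $\pm r-A_k$ are null. Equivalently, $B(r,A_k)=0$ and $q(A_k)=-q(r)$. Configurations form a 12-dimensional manifold, whose tangent vectors are defined by
\begin{equation}\label{tan}
B(\pm r-A_k,\pm\dot r-\dot A_k)=0 .
\end{equation}
The 5-dimensional group $\R_+U(1,1)$ brings each configuration to the form
\begin{equation}\label{nf}
r=(1,0),\qquad A_k=(i\xi_k,\eta_k),\qquad \xi_k\in\R,\quad|\eta_k|^2=1+\xi_k^2 .
\end{equation}

Define $Z_\pm:E\to\R^4$ by $Z_\pm u=(B(\pm r-A_k,u))_k$. Then $Z_-=Z_+R$, where $R$ is the $B$-reflection sending $r$ to $-r$. The configuration is {\em regular} if $\Delta=\det Z_+\neq0$. In (\ref{nf}) this says that the four points $(\xi_k,\eta_k)\in\R^3$ are not coplanar. The eight null vectors of a regular configuration occupy at least three complex lines. Otherwise $2r=(r-A_k)-(-r-A_k)$ would be the decomposition of $2r$ along two fixed lines, and $A_k$ would take at most two values.

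If $A_k=A_l$ with $k\neq l$, the adjugate of $Z_+$ has the form $y\mapsto(y_k-y_l)g_+$. We call the configuration {\em pinched} if, in addition, $g_+$ and $g_-=Rg_+$ are a complex basis of $E$. In (\ref{nf}) this holds when the points span a plane that misses the origin and is not of the form $\xi=\text{const}$. So pinched configurations are dense among those with $A_k=A_l$.

Finally, $\delta=2^{-\sqrt n}$, and $e_d$ is the $d$th unit vector of $\C^{32}$. Norms are Euclidean unless indicated. Constants $C,C'$ do not depend on $n$.

\section{Connectedness and the Upper Bound}\label{upper}

\pf{Theorem \ref{main}(i) and of the upper bound in (ii)}
The unit sphere of $\mathcal S^{1,1}$ has dimension $4n-5$. For $T\ne0$, the set $\{f:f^*Tf=0\}$ has real dimension at most $2n-1$. So the complement of $\Gamma_n^m$ is a closed semialgebraic set of dimension at most $4n-5+m(2n-1)$. For $m\ge4n-3$ it has codimension at least two, which proves (i).

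Let $m=4n-4$. Complex matrices of rank at most two form a projective variety of dimension $m-1$. Its degree $d$ is at most $2^m$, by B\'ezout's inequality applied to the parametrization $T=XY^T$. Its Chow form \cite[Chapter 3]{GKZ} is a polynomial in $m$ linear forms, of degree $d$ in each, which vanishes exactly when they have a common zero on the variety.

Substitute the forms $T\mapsto g_k^TTf_k$. Such forms have no base point, so they can be chosen successively to lower the dimension, and the resulting polynomial is nonzero. Setting $g_k=\bar f_k$ gives a nonzero polynomial $P$ on $\R^{2nm}$ of degree $2md$ with $\{P\neq0\}\subset\Gamma_n^m$. In particular $\Gamma_n^m$ is dense, and each of its components contains a component of $\{P\ne0\}$. Milnor's bound \cite{Mil}, applied to $y|P|^2=1$, shows that there are at most $(8md+2)^{2nm+1}=2^{(32+o(1))n^3}$ components when $d$ is replaced by $2^m$. $\Box$

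\section{A Frame Close to Many Walls}\label{constr}

From now on $n$ is large, $m=4n-4$ and $\Gamma=\Gamma_n^m$.

\subsection{Data of bounded size}

Let $h=(h_1,h_2,h_3)$ be a triple of configurations whose vectors $r_1,r_2,r_3$ are pairwise independent over $\C$. Collect their twelve other vectors in $A\in E^{12}$. For a matrix $b\in\C^{32\times12}$ and $\gamma_1,\gamma_2,\gamma_3\in\C^{32}$ put
\begin{equation}\label{z}
z=bA+\sum_{\tau=1}^3\gamma_\tau\otimes r_\tau\in E^{32}.
\end{equation}
Given $h$ and $\gamma_1$, every $z$ arises from exactly one pair $\gamma_2,\gamma_3$.

For a tangent vector $X=(\dot r,\dot A)$ at $h$, let $M_X$ be the complex linear map of $E$ with $M_Xr_\tau=\dot r_\tau$ for $\tau=2,3$. The derivative of (\ref{z}) along $X$ is $LX+M_Xz$, where
\[ \Theta X=(\dot A-M_XA,\ \dot r_1-M_Xr_1)\in E^{13},\qquad LX=(b\ \ \gamma_1)\,\Theta X . \]
Thus $\ran L\subset\spn(b,\gamma_1)\otimes E$, where $\spn$ denotes the complex column span.

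Suppose one of the three configurations is regular. By (\ref{tan}) and (N), $\ker\Theta$ is the tangent space of the $\R_+U(1,1)$-orbit of $h$. Its orthogonal complement $\mathcal T$ has dimension $36-5=31$. In an orthonormal basis of $\mathcal T$, consider the $32\times31$ real matrices with rows
\[ v(z)_d:X\mapsto B(z_d,(LX)_d+M_Xz_d),\qquad v^0(\zeta)_d:X\mapsto B(\zeta_d,(LX)_d). \]
Let $\lambda_d$ be the signed maximal minors of $v(z)$, and put $Y=Y(z)=(\lambda_dz_d)_d$. Then $\sum_d\lambda_dv(z)_d=0$, and for $\Phi\in E^{32}$
\begin{equation}\label{det}
B(Y,\Phi)=\det\big(v(z)\ \big|\ (B(z_d,\Phi_d))_d\big).
\end{equation}

Every maximal minor of $v^0(\zeta)$ is a nonzero analytic function of $(b,\gamma_1,\zeta)$, where $\zeta\in\nc^{32}$ is parametrized by $\zeta_d=(u_d,e^{i\theta_d}u_d)$. Indeed, different rows have independent parameters, and the possible rows span $\mathcal T^*$ because $\Theta$ is injective on $\mathcal T$.

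Fix a countable set $\hc$ of triples as above. We take the union of a dense set of regular triples and, for each $\tau,k,l$, a dense set of triples with $h_\tau$ pinched at $k,l$ and the other two configurations regular. Now fix a generic $b$. Its entries are nonzero and any twelve of its rows are independent. Moreover, for each $h\in\hc$ there is $\zeta(h)\in\nc^{32}$ such that
\begin{equation}\label{minors}
\text{all maximal minors of $v^0(\zeta(h))$ are nonzero polynomials in $\gamma_1$.}
\end{equation}
We require this for every ordering of the indices $\tau$, so that their roles can be exchanged.

\subsection{The frame}

Split $n-9=N_1+N_2+N_3$ as evenly as possible. The $\tau$th {\em module} is the complete bipartite graph with four {\em hubs} $k$ and $N_\tau$ {\em leaves} $j$. Its signal space consists of the complex functions on its vertices, with values $a_k$ and $x_j$, modulo constants. The direct sum of the three spaces has dimension $n$.

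The frame $F_0$ has $4n-36$ {\em edge rows} $\ell_{jk}=x_j-a_k$ and 32 {\em dense rows}
\[ ba+c_1x^{(1)}+c_2x^{(2)}+c_3x^{(3)} . \]
Here $a$ lists the twelve hub values, $x^{(\tau)}$ lists the leaf values of module $\tau$, and $c_\tau\in\C^{32\times N_\tau}$. We write $b^k,c^j$ for the columns belonging to a hub and a leaf. For the dense rows to be well defined, we need $\sum_jc^j=-\sum_kb^k$ in each module.

To choose $c_\tau$, divide the leaves into blocks and prescribe the sum of $c^j$ over each block. Let $\epsilon$ run through the standard basis of $\R^{64}=\C^{32}$.
\begin{itemize}
\item There are two {\em fine systems}. For every $\epsilon$ and every integer $0\le t\le\lceil6\sqrt n\rceil$, each has 128 blocks with sum $2^{-t}\epsilon$ and 128 with sum $-2^{-t}\epsilon$.
\item For every $\epsilon$ there are $\lfloor n/10^4\rfloor$ {\em coarse} blocks with sum $\epsilon$ and as many with sum $-\epsilon$. Fine and coarse blocks have four leaves each.
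\item The remaining leaves form one block $J$ with sum $-\sum_kb^k$. We have $|J|\geq n/4$, and we number the leaves so that $1,2\notin J$.
\end{itemize}
In a block of size $p$ with prescribed sum $\beta$, set $c^j=\beta/p+y_j-\bar y$. Here the $y_j$ are independent and uniform in $[0,1]^{64}$, and $\bar y$ is their average over the block. All real coordinates of $c^j$ have modulus at most 2, and any three columns have a joint density bounded by a constant.

On a bounded box, a nonzero polynomial $P$ satisfies $|P|\le t$ only on a set of measure $O(t^{a})$, for some $a>0$. By a union bound and the Borel--Cantelli lemma, we can therefore fix the $c_\tau$ so that:
\begin{itemize}
\item[(G)] for each $P$ in a prescribed countable list of nonzero polynomials, there is $C$ with $|P(c^i,c^j,c^{j'})|\geq n^{-C}$ for all large $n$ and all distinct leaves $i,j,j'$ of a module.
\end{itemize}
The polynomials to which we apply (G) depend only on $\hc$, $b$, $\zeta(h)$ and the data fixed at the start of Section \ref{count}. They do not depend on $n$ or $c_\tau$.

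The coarse blocks give a real linear right inverse $\iota:\C^{32}\to\R^{N_\tau}$ of $c_\tau$, supported on those blocks, with $\norm{\iota\gamma}_\infty=O(\norm\gamma/n)$. The fine blocks give very accurate unbiased rounding.

\begin{lemma}\label{round}
Let $\sigma\in[-1,1]^{N_\tau}$ satisfy $|\sigma_j|\le1/2$ for $j\notin J$. There is a random sign vector $s$ with $\Ex s=\sigma$ such that $\norm{c_\tau s-c_\tau\sigma}\le\delta^5$ always.
\end{lemma}

\pf{Lemma \ref{round}}
Let $u$ equal $-\sigma$ on the first fine system, $\sigma$ on the second, and zero elsewhere. Put $u'=u-\iota c_\tau u$. Since $\norm{c_\tau u}=O(\sqrt n)$, the vectors $\sigma\pm u'$ lie in the cube. They have the same image as $\sigma$, and each vanishes on a fine system. By averaging, we may assume that $\sigma$ vanishes on the first system.

On the other leaves, write $\sigma$ as an average of vertices of the polytope obtained by intersecting the cube with $\{x:c_\tau x=c_\tau\sigma\}$. As in \cite{BF}, a vertex has at most 64 fractional coordinates. Round these without bias. The error has mean zero and is at most 256 in each real coordinate.

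We cancel each coordinate of the error with the first system, giving a common sign to the four leaves of a block. At level $t$, suppose the amount still needed has mean zero and modulus at most $256\cdot2^{-t}$. Round it without bias to a neighboring element of $2^{-t}\{-256,-254,\ldots,256\}$, and realize that element by an exchangeable choice of the 256 contributions $\pm2^{-t}$. Every sign has mean zero. The new remainder has mean zero and modulus at most $2\cdot2^{-t}$, so we can continue. The final error is $O(\delta^6)$. $\Box$

\subsection{A normal form}

Use the edge rows $\ell_{j1}$ and $\ell_{1k}$ of the three modules as coordinates. They form an identity submatrix of $F_0$, the other edge rows are $\ell_{jk}=\ell_{j1}+\ell_{1k}-\ell_{11}$, and all entries of $F_0$ are bounded. Mark the following nonzero entries:
\begin{itemize}
\item in each module, for $j,k\ge2$, the coefficient of $\ell_{11}$ in $\ell_{jk}$, of $\ell_{j1}$ in $\ell_{j2}$, and of $\ell_{1k}$ in $\ell_{2k}$;
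\item the coefficient of $\ell_{12}$ of module 1 in every dense row, and of $\ell_{12}$ of modules 2 and 3 in the first dense row. These are entries of $-b$.
\end{itemize}
The marks form a spanning tree on the columns and the rows outside the identity block.

Let $\Sigma$ be the affine space of matrices that agree with $F_0$ on the identity block and at the marks. Let $\mathcal O$ be the open set of matrices whose coordinate rows are independent and whose marked entries, in those coordinates, are nonzero. Rescaling along the tree gives a continuous retraction $\pi:\mathcal O\to\Sigma$ with $\pi(F)$ equivalent to $F$. Put
\[ \bc=\{F\in\Sigma:\norm{F-F_0}\le\delta^2\},\qquad \bc_0=\{F\in\Sigma:\norm{F-F_0}<\delta^4\}. \]

\subsection{Walls}

For a triple $h$ and real vectors $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ indexed by the leaves, define $U(h,\sigma)\in E^n$ by giving hub $k$ the value $A_k$ and leaf $j$ the value $\sigma_jr$ in each module. The dense rows of $F_0$ send it to (\ref{z}) with $\gamma_\tau=c_\tau\sigma_\tau$. If $\sigma$ is a sign vector, every edge row sends it to a null vector.

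Let $h$ be regular, let $z\in\nc^{32}$ satisfy (\ref{z}), and let $s$ be a sign vector. Define $\Lambda\in\R^m$ to be $\lambda$ on the dense rows, and define it on the edges at leaf $j$ by
\begin{equation}\label{stress}
\sum_k\Lambda_{jk}B(s_jr-A_k,u)=-B(Y,c^j\otimes u)\qquad(u\in E).
\end{equation}
With $U=U(h,s)$, let $\nu$ be the gradient at $F_0$ of the function $F\mapsto\Lambda\cdot q(FU)$ on $\Sigma$.

\begin{lemma}\label{wall}
Let $(h,\gamma_1,z)$ range over a fixed compact set on which $r_2,r_3$ are independent. Suppose that $\norm Y$ and the three numbers $|\Delta|$ are at least $n^{-C}$, and that $e=\max_\tau\norm{c_\tau s_\tau-\gamma_\tau}\le C\delta^3$. Then for large $n$ there is a smooth function $\varphi$ on $\bc$ which has no zero in $\Gamma$ and satisfies
\[ \varphi(F)=\Lambda\cdot q(FU)+O\big(n^{C'}(\norm{F-F_0}+e)^2\big),\qquad \nabla\varphi=\nu+O(n^{C'}\delta^2). \]
If also $|\Lambda_k|\ge n^{-C}$ for a row $k$, there is a continuous $U_k(F)=U+O(n^{C'}\delta^2)$ on $\bc$ such that $q(FU_k(F))$ vanishes outside row $k$.
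\end{lemma}

\pf{Lemma \ref{wall}}
Perturb $U$ to $U'$ by adding the derivative of $U(h,s)$ along $X\in\mathcal T$ and an arbitrary vector $u_j\in E$ at each leaf. This gives $31+4(n-9)=m-1$ real variables.

The derivative of $q(F_0U')$ at $U$ is block triangular. The edge rows vanish on $X$ by (\ref{tan}), and have the blocks $2Z_{s_j}$ on the $u_j$. The dense rows equal $2v(z)+O(e)$ on $X$. The hypotheses therefore give a left inverse of polynomially bounded norm. By (\ref{stress}), $\Lambda$ annihilates the derivative up to $O(e)$.

Consequently the square system $q(FU')=\varphi\Lambda/\norm\Lambda^2$, in the unknowns $U'$ and $\varphi$, has a derivative with polynomially bounded inverse. Its second derivatives are polynomially bounded, and its residual at $(F_0,U,0)$ is $O(e)$. The implicit function theorem, in its contraction form, solves it throughout $\bc$ with $\norm{U'-U}\le n^{C'}(\norm{F-F_0}+e)$. Expanding $\varphi=\Lambda\cdot q(FU')$ and its derivative gives the estimates.

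The matrix $U'$ has rank two, because its four edge values at a leaf still span $E$. Thus $\varphi(F)=0$ implies $F\notin\Gamma$. For the last assertion, delete row $k$. The lower bound on $|\Lambda_k|$ shows that the remaining square derivative has a polynomially bounded inverse. $\Box$

\medskip
For a direction $H$ in $\Sigma$, write $H_{jk}$ for its edge rows and $H_D$ for its dense rows. From (\ref{stress}),
\begin{equation}\label{psi}
\begin{gathered}
\langle\nu,H\rangle=2B(Y,\Psi(h,s))+O(n^{C'}e\norm H),\\
\Psi(h,s)=H_DU-\sum_jc^j\otimes Z_{s_j}^{-1}\big(B(s_jr-A_k,H_{jk}U)\big)_k ,
\end{gathered}
\end{equation}
where the sum runs over the leaves of all modules.

\section{Confinement of Paths}\label{conf}

\begin{proposition}\label{trap}
For large $n$, every path in $\Gamma\cap\Sigma$ that starts in $\bc_0$ remains in $\bc$.
\end{proposition}

Suppose this fails for infinitely many $n$. Stop each offending path at its first point $F_0+\delta^2H$ with $\norm H=1$. We will show that $H$ is smaller than every power of $1/n$.

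Fix a nonprincipal ultrafilter on these $n$, and read inequalities along it. A sequence is {\em moderate} if it is bounded by $n^C$ for some $C$, and {\em negligible} if it is bounded by $n^{-C}$ for every $C$. Moderate real sequences modulo negligible ones form an ordered field $\K\supset\R$, as in \cite{LR}. We write $\equiv$ for equality modulo negligible terms. Linear algebra in bounded dimension, including spans and ranges, is done over $\K$ or $\K[i]$. Leaf indices may depend on $n$, so a statement proved for arbitrary indices holds uniformly in them.

Homogeneous linear equations in boundedly many unknowns, with fixed real coefficients, have the same consequences over $\K$ as over $\R$. In particular, if their coefficients depend continuously on $h$, they extend from a dense set of $h$ to its closure.

\begin{lemma}\label{test}
Let $(h,\gamma_1,z)$ lie in a compact set as in Lemma \ref{wall}, with $z\in\nc^{32}$ and each $1/\Delta$ moderate. Let $c_\tau\sigma_\tau=\gamma_\tau$ and $\norm{\sigma_\tau}_\infty\le1/3$, except that $\sigma_1$ may instead be a sign vector. In that case consider only $s$ with $s_1=\sigma_1$. If $\Phi$ is affine with moderate coefficients and $\norm{\Psi(h,s)-\Phi(s)}\le\theta$ for all sign vectors $s$, then
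\[ |B(Y,\Phi(\sigma))|\le\theta\norm Y+\text{a negligible term}. \]
\end{lemma}

\pf{Lemma \ref{test}}
We may assume $Y\not\equiv0$. Choose a unit vector $w$ with $B(Y,w)=\norm Y$. Change $\sigma_2,\sigma_3$ by $O(\delta^3)$ to obtain $\sigma^\pm$ with dense values $z\pm\delta^3w$. Round $\sigma^\pm$ to $s^\pm$ by Lemma \ref{round}, leaving $\sigma_1$ alone if it is a sign vector. Each outcome gives a wall function $\varphi$ as in Lemma \ref{wall}.

At the start of the path, $\varphi=\pm2\delta^3\norm Y+O(n^{C}\delta^4)$. This sign cannot change along the path. At the endpoint,
\[ \varphi=\pm2\delta^3\norm Y+2\delta^2B(Y,\Psi(h,s^\pm))+O(n^C\delta^4). \]
Hence $\pm B(Y,\Psi(h,s^\pm))\geq-n^C\delta$ for every outcome. Replace $\Psi$ by $\Phi$ and take expectations. $\Box$

\begin{lemma}\label{range}
Let $h\in\hc$, and fix $\sigma_1$ with $\gamma_1=c_1\sigma_1$ bounded and all minors in (\ref{minors}) nonzero in $\K$. Let $\Phi(\sigma_2,\sigma_3)\in E^{32}$ be affine with moderate coefficients. Suppose $B(Y(z),\Phi)\equiv0$ whenever $\norm{\sigma_2}_\infty,\norm{\sigma_3}_\infty\le1/4$ and the associated $z$ is a fixed point of $\nc^{32}$. Then, for all moderate $\sigma_2,\sigma_3$,
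\begin{enumerate}
\item[(a)] $z=0$ implies $\Phi\in\ran L$;
\item[(b)] $z\in e_d\otimes E$ implies $\Phi\in\ran L+e_d\otimes E$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{range}}
For $\tau=2,3$ write $\sigma_\tau=\iota\gamma_\tau+u_\tau$ with $c_\tau u_\tau=0$. The conclusions are affine conditions, so we may assume $\norm{u_\tau}_\infty\le1/8$. Fix the $u_\tau$ and regard $\Phi$ as an affine function of $z$. Substitute $z_d=t_d\zeta_d$ in (\ref{det}), with $\zeta_d\in\nc$, and divide row $d$ by $t_d$. The resulting polynomial in $t$ is zero over $\K$. Its constant term gives
\[ \det\big(v^0(\zeta)\ \big|\ (B(\zeta_d,\Phi(0)_d))_d\big)\equiv0 . \]
At $\zeta=\zeta(h)$, therefore, some $X$ solves all 32 equations
\[ B(\zeta_d,\Phi(0)_d-(LX)_d)\equiv0, \]
and any 31 of them determine $X$. If we change only $\zeta_d$, the same $X$ must still solve the $d$th equation. Null vectors span $E$, so $\Phi(0)\equiv LX$. This is (a).

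Replace $\Phi(z)$ by the linear map $\Phi'(z)=\Phi(z)-LX-M_Xz$. This does not change (\ref{det}). The coefficient of $t_d$ now gives the same determinant identity, with $\Phi'(e_d\otimes\zeta_d)$ in place of $\Phi(0)$. Varying each coordinate of $\zeta$ other than the $d$th, we get $\Phi'(e_d\otimes\zeta_d)\in\ran L+e_d\otimes E$. This holds whenever replacing the $d$th coordinate of $\zeta(h)$ by $\zeta_d$ keeps the minors nonzero. That excludes only finitely many proper subspaces, and the remaining null vectors span $E$. This proves (b). $\Box$

\medskip
Near a pinched configuration the edge rows of one module dominate (\ref{psi}). This lets us treat them separately.

\begin{lemma}\label{edges}
All edge rows of $H$ are negligible.
\end{lemma}

\pf{Lemma \ref{edges}}
By symmetry we treat module 1. Take distinct leaves $i,j$ and distinct hubs $k,l$, and put
\[ \omega=H_{jk}-H_{jl}-H_{ik}+H_{il}. \]
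Write this functional in terms of vertex values. We claim that its coefficient at every vertex other than $i,j,k,l$ is negligible.

Let $S=\{i,j\}$, or $S=\{i,j,j'\}$ with $j'$ a third leaf of module 1. Let $\sigma_1$ be $+1$ on $S$ and $-1$ elsewhere. Then $\gamma_1$ is the sum of the four hub columns and $2\sum_{p\in S}c^p$. Take $h\in\hc$ with $h_1$ pinched at $k,l$. By (G), the minors in (\ref{minors}) are nonzero in $\K$.

Choose an analytic arc $h(\varepsilon)$ through $h$ which changes only $h_1$ and is regular for small $\varepsilon\neq0$. Put $\varepsilon=n^{-\kappa}$. Then $\Delta=\Delta(h_1(\varepsilon))$ is $O(\varepsilon)$ and has a moderate inverse. The adjugate formula gives $\Delta\,\Psi(h(\varepsilon),s)=\Phi(s)+O(n^{C}\varepsilon)$, with $C$ independent of $\kappa$, where
\[ \Phi(s)=-\sum_{p\in\text{module }1}t_p\,c^p\otimes g_{s_p},\qquad t_p=B\big(s_pr_1-A_k,(H_{pk}-H_{pl})U(h,s)\big). \]
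Since $s_1=\sigma_1$ is fixed, $\Phi$ is affine in $s_2,s_3$.

Given $z,\sigma_2,\sigma_3$ as in the hypothesis of Lemma \ref{range}, apply Lemma \ref{test} to $\Phi/\Delta$ at $h(\varepsilon)$ with the same $z$. Passing from $h$ to $h(\varepsilon)$ changes $\sigma_2,\sigma_3$ and $Y$ by $O(\varepsilon)$. Thus $B(Y,\Phi(\sigma))=O(n^{C-\kappa})$ at $h$. As $\kappa$ is arbitrary, Lemma \ref{range} applies.

Take the component along $g_+$ in the basis $g_\pm$. If $z\in e_d\otimes E$, we obtain
\[ \sum_{p\in S}t_pc^p\in\spn\Big(b,\ e_d,\ \sum_{p\in S}c^p\Big). \]
By (G), the columns of $b$, the vector $e_d$ and the $c^p$, $p\in S$, are independent over $\K[i]$. Hence $t_i\equiv t_j$. This equation is affine in $\sigma_2,\sigma_3$, and the spaces $e_d\otimes E$ span $E^{32}$. So
\[ B(r_1-A_k,\omega U(h,\sigma))\equiv0 \]
for all moderate $\sigma_2,\sigma_3$. By density it holds for all triples with $A_k=A_l$.

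We can now change the value at any single vertex outside $\{i,j,k,l\}$. At a hub $k'$ we replace $A_{k'}$ by $-A_{k'}$. At a leaf of module 1 we add the leaf to $S$. At another leaf we change its coordinate of $\sigma$. The change is a real multiple of a vector $y$, which is $A_{k'}$ or some $r_\tau$. In each case the numbers $[r_1-A_k,y]$ span $\C$ over $\R$ as $h$ varies. For example, $[r_1-A_k,r_1]=1-i\xi_k$ in (\ref{nf}). The claim follows.

The coordinate rows of $H$ vanish. For $j,k\ge2$, the claim for leaves $1,j$ and hubs $1,k$, together with the marks, gives
\[ H_{jk}\equiv x_{jk}\ell_{j1}+y_{jk}\ell_{1k},\qquad x_{j2}=y_{2k}=0 . \]
For $k>2$, use leaves $1,j$ and hubs $2,k$. The coefficient at hub 1 gives $x_{jk}\equiv x_{j2}$. For $j>2$, use leaves $2,j$ and hubs $1,k$. The coefficient at leaf 1 gives $y_{jk}\equiv y_{2k}$. $\Box$

\begin{lemma}\label{hub}
Let $V(h)=SA+\sum_\tau w_\tau\otimes r_\tau\in E^{12}$, where the matrix $S$ and the vectors $w_\tau$ have entries in $\K[i]$. If $(V(h),0)\in\ran\Theta$ for all regular $h\in\hc$, then $S$ and the $w_\tau$ are zero.
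\end{lemma}

\pf{Lemma \ref{hub}}
The conditions are linear with real coefficients, so we may assume that the entries lie in $\C$. Since $\ran\Theta$ has constant dimension, they hold for all regular triples. By (\ref{tan}), the Hermitian form $Q(u)=B(u,M_Xu)$ satisfies
\[ B(u,V_k)=Q(u)\qquad\text{for }u=\pm r-A_k \]
at each of the twelve hubs. By (N), the equations of any one module determine $Q$ on $\nc$.

Scale $h_\tau$ by $t_\tau>0$. The equations of module $\tau$ express $Q|_\nc$ as a linear combination of $t_1/t_\tau$, $t_2/t_\tau$, $t_3/t_\tau$. Comparing different $\tau$ shows that only the constant term survives. Thus the part of $V_k$ coming from another module is $B$-orthogonal to $\pm r-A_k$. The modules vary independently, so this part is zero.

Now $Q|_\nc$ depends only on $h_1$, and also only on $h_2$. It is therefore independent of $h$. The left side above is invariant under $U(1,1)$, which can shrink any null vector towards zero. Hence $Q|_\nc=0$, and $B(r,V_k)=B(A_k,V_k)=0$.

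In the form (\ref{nf}), with $S,w$ now denoting the coefficients within one module, we have $V_k=(i(S\xi)_k+w_k,(S\eta)_k)$. The first equation makes $S$ real and $w=iw'$ with $w'$ real. The second reads
\[ \xi_k\big((S\xi)_k+w'_k\big)=\re\big(\bar\eta_k(S\eta)_k\big). \]
Varying the phases of $\eta$ shows that $S$ is diagonal. Then $w_k'\xi_k=S_{kk}$ for all $\xi_k$, so both vanish. $\Box$

\pf{Proposition \ref{trap}}
It remains to show that $H_D\equiv0$. Let $b',c'_\tau$ be its coefficients, and put
\[ \Phi(\sigma)=H_DU(h,\sigma)=b'A+\sum_\tau(c'_\tau\sigma_\tau)\otimes r_\tau . \]
For regular $h\in\hc$, Lemma \ref{edges} gives $\Psi(h,s)\equiv\Phi(s)$. By Lemma \ref{test}, Lemma \ref{range} applies with $\sigma_1=\iota\gamma$, for every fixed $\gamma$ outside a proper algebraic set.

{\em Step 1.} Let $\sigma_2$ be moderate with $c_2\sigma_2\in\C e_d$. Taking differences in Lemma \ref{range} gives
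\[ (c_2'\sigma_2)\otimes r_2\in\ran L+e_d\otimes E, \]
and the last summand can be omitted if $c_2\sigma_2=0$. Two generic choices of $\gamma$ show that $c_2'\sigma_2\equiv bw+te_d$ for some $w,t$, with $t\equiv0$ if $c_2\sigma_2=0$. Since the columns $b,\gamma,e_d$ are independent, $(w\otimes r_2,0)\in\ran\Theta$ for every regular $h\in\hc$. Lemma \ref{hub} gives $w\equiv0$. The same holds in the other modules. Thus $c_\tau'\sigma_\tau\equiv P_\tau(c_\tau\sigma_\tau)$ for all moderate real $\sigma_\tau$, where
\[ (P_\tau\gamma)_d=\alpha_{\tau d}\gamma_d+\beta_{\tau d}\bar\gamma_d,\qquad\alpha_{\tau d},\beta_{\tau d}\in\K[i]. \]

{\em Step 2.} Let $f:E\to\C$ be complex linear with $f(r_2)=1$ and $f(r_3)=0$, and put $x=f(r_1)\neq0$. At $z=0$ we have $\gamma_2=-x\gamma-bf(A)$. So Lemma \ref{range}(a) gives
\[ xP_1\gamma-P_2(x\gamma+bf(A))+b'f(A)\in\spn(b,\gamma). \]
Rescaling $\gamma$ shows that $xP_1\gamma-P_2(x\gamma)\in\spn(b,\gamma)$. The corresponding minors vanish for generic $\gamma$, hence for all $\gamma$.

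Take $\gamma$ supported on two coordinates. No nonzero vector of $\spn(b)$ has such a support, so $xP_1\gamma-P_2(x\gamma)$ is a multiple of $\gamma$. Varying the two coordinates shows that $x\beta_{1d}=\bar x\beta_{2d}$ and that $\alpha_{1d}-\alpha_{2d}$ is independent of $d$. Varying $x$ gives $\beta_{1d}=\beta_{2d}=0$. By symmetry, all $\beta_{\tau d}$ vanish and $\alpha_{\tau d}=\mu_d+\mu'_\tau$.

{\em Step 3.} Let $H_D^0$ be obtained from the dense rows of $F_0$ by multiplying row $d$, in module $\tau$, by $\mu_d+\mu'_\tau$. At $z=0$ we have $H_D^0U=LX$ for the tangent vector $X=(\mu'_\tau h_\tau)_\tau$. The difference $H_D-H_D^0$ has negligible leaf coefficients, so its hub coefficients $b''$ satisfy $b''A\in\ran L$. Varying $\gamma$ and $h$ gives $b''\equiv bS$ with $(SA,0)\in\ran\Theta$. By Lemma \ref{hub}, $S=0$.

Thus $H_D\equiv H_D^0$. The marked entries of $H_D$ vanish, so $\mu_d+\mu'_1=0$ for all $d$ and $\mu_1+\mu'_\tau=0$ for all $\tau$. Hence $H_D\equiv0$. With Lemma \ref{edges}, this contradicts $\norm H=1$. $\Box$

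\section{Counting Components in the Case $m=4n-4$}\label{count}

We return to ordinary estimates for large $n$. Fix a regular $h\in\hc$, a vector $\gamma_1$ and $z\in\nc^{32}$ such that all $\lambda_d$ and $z_d$ are nonzero and $z_1,z_2$ are independent over $\C$. By (\ref{minors}), a generic $\gamma_1$ and a small multiple of a generic $\zeta$ will do. For every nonzero $u\in E$, the linear form $c\mapsto B(Y,c\otimes u)$ is then nonzero.

Let $J$ be the large block of module 1, and put $N=|J|\geq n/4$. By Markov's inequality, at least half of the patterns $s\in\{\pm1\}^J$ satisfy $\norm{\sum_Js_jc^j}^2\le512N$. Let $\wc$ be the set of these patterns. Using $\iota$ and Lemma \ref{round}, extend each to a sign vector on all leaves with $\norm{c_\tau s_\tau-\gamma_\tau}\le\delta^5$.

Lemma \ref{wall} gives functions $\varphi_s$ and vectors $\nu_s$, $s\in\wc$, with $\varphi_s(F_0)=O(n^C\delta^5)$. By (\ref{stress}) and (G), every entry of $\Lambda$ has modulus at least $n^{-C}$.

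We first rule out an escape through frames at which the normal form degenerates.

\begin{lemma}\label{global}
Every path in $\Gamma$ starting in $\bc_0$ remains in $\mathcal O$, and its image under $\pi$ remains in $\bc$.
\end{lemma}

\pf{Lemma \ref{global}}
Suppose $F(t)$ first leaves $\mathcal O$ at time $t^*$. For $t<t^*$ write $F(t)=DF'G$ with $F'=\pi(F(t))$. By Proposition \ref{trap}, $F'\in\bc$. Normalize $\max_i|D_{ii}|=1$, and let $|D_{kk}|$ be the minimum. By compactness of the path, there is $a>0$ such that
\[ \norm{\diag(F(t)TF(t)^*)}\geq a\norm{F(t)TF(t)^*}\qquad(T\in\mathcal S^{1,1}). \]

Use the last part of Lemma \ref{wall} for one $s\in\wc$. Put $W=F'U_k(F')$ and $X=W\diag(1,-1)W^*$. The diagonal of $X$ is supported at $k$. Every row of $X$ is nonzero, because $W$ has rank two and no zero row. For fixed $n$, the norms of these rows are bounded above and below uniformly on $\bc$.

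The matrix $DXD^*$ has the form $F(t)TF(t)^*$. Its diagonal has norm $O(|D_{kk}|^2)$, and its norm is at least a constant times $|D_{kk}|$. Hence $|D_{kk}|$ stays bounded away from zero. Along a sequence $t\to t^*$, the matrices $D,F',G$ therefore converge. The limit of $G$ is invertible since $F(t^*)$ has rank $n$. So $F(t^*)\in\mathcal O$, a contradiction. The second assertion now follows from Proposition \ref{trap}. $\Box$

\begin{lemma}\label{spread}
Let $p=\lfloor N^2/40\rfloor$. There is $\kappa\ge n^{-C}$ such that, for any subspace of dimension at most $p$, at most $2^{0.9N}$ patterns $s\in\wc$ have $\nu_s$ at distance less than $\kappa$ from it.
\end{lemma}

\pf{Lemma \ref{spread}}
For $j<i$ in $J$, the real part of the coefficient of $\ell_{i1}$ in row $(j,2)$ is a coordinate on $\Sigma$. The corresponding component of $\nu_s$ is
\[ 2\Lambda_{j2}\big(s_is_jq(r)+B(A_1,A_2)\big). \]
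Here $\Lambda_{j2}=-B(Y,c^j\otimes u_{s_j})$, where $Z_\pm u_\pm=(0,1,0,0)$. We have $u_-=Ru_+$, and $u_+\notin\R r$ because $Z_+r$ has four equal entries. Thus $u_++u_-\neq0$. The component depends only on $s_i,s_j$, and its coefficient of $s_is_j$ is $-q(r)B(Y,c^j\otimes(u_++u_-))$. By (G), this has modulus at least some $\kappa\geq n^{-C}$.

By Sauer's lemma \cite{Sau}, a set of more than $2^{0.9N}$ patterns takes all possible values on some $I\subset J$ with $|I|\ge N/4$. Since $\binom{|I|}2>p$, some unit vector $x$, supported on the above coordinates with $i,j\in I$, is orthogonal to the given subspace. By Parseval's identity on $\{\pm1\}^I$, some pattern in the set has $|\langle\nu_s,x\rangle|\geq\kappa$. $\Box$

\pf{the lower bound in Theorem \ref{main}(ii), and of (iii)}
Choose patterns independently and uniformly from $\wc$, and let $\mathsf G_k$ be the Gram matrix of the first $k$ vectors $\nu_s$. Lemma \ref{spread} gives
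\[ \Ex\det\mathsf G_k\geq(\kappa^2/2)\,\Ex\det\mathsf G_{k-1}\qquad(k\le p). \]
The trace of the adjugate of $\mathsf G_p$ has mean $p\,\Ex\det\mathsf G_{p-1}\le(2p/\kappa^2)\Ex\det\mathsf G_p$. So the invertible Gram matrices with $\operatorname{tr}\mathsf G_p^{-1}\le4p/\kappa^2$ carry at least half of $\Ex\det\mathsf G_p$. Since $\det\mathsf G_p\le n^{O(p)}$ always, at least $|\wc|^pn^{-O(p)}$ subsets $I\subset\wc$ of size $p$ satisfy this trace bound. Call them {\em good}.

For a good $I$, the derivative of $(\varphi_s)_{s\in I}$ is within $n^C\delta^2$ of a fixed map with a polynomially bounded right inverse. Since $\varphi_s(F_0)=O(n^C\delta^5)$, the common zeros in $\bc_0$ form a nonempty manifold of codimension $p$.

Choose a point $F_I$ on this manifold at which the set $Z(I)=\{s\in\wc:\varphi_s(F_I)=0\}$ is as small as possible. By minimality, every $\varphi_s$ with $s\in Z(I)$ vanishes on the manifold near $F_I$. Its gradient there lies in the $p$-dimensional normal space. Lemma \ref{spread} gives $|Z(I)|\le2^{0.9N}$.

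Keep each element of $\wc$ independently with probability $\theta=2^{-0.9N}$, obtaining $\wc'$. For good $I$, the event $\wc'\cap Z(I)=I$ has probability at least $\theta^p/4$. So for some $\wc'$ it occurs for at least
\begin{equation}\label{total}
(\theta|\wc|)^pn^{-O(p)}\geq2^{0.1Np-O(p\log n)}\geq2^{cn^3}
\end{equation}
good sets $I$.

Let $\mathcal P\subset\{\pm1\}^{\wc'}$ be the set of strict sign vectors taken by $(\varphi_s)_{s\in\wc'}$ on $\bc_0$. Looking near $F_I$, we see that for each $I$ counted in (\ref{total}), $\mathcal P$ contains a full subcube whose set of free coordinates is $I$.

The number of such coordinate sets is at most $|\mathcal P|$. This is the reverse Sauer inequality \cite{BR}, and it follows by induction. Indeed, split $\mathcal P$ according to one coordinate. A set omitting that coordinate occurs in at least one half, and a set containing it yields a set that occurs in both. Thus $|\mathcal P|\geq2^{cn^3}$.

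Each vector in $\mathcal P$ is taken on a nonempty open subset of $\bc_0$. That subset meets $\Gamma$, because $\Gamma$ is dense and $\pi$ is a continuous retraction preserving phase retrievability. Frames with different sign vectors cannot be joined in $\Gamma$: by Lemma \ref{global}, a joining path would project to a path in $\Gamma\cap\bc$, on which no $\varphi_s$ vanishes. Since $\Gamma$ is open, these frames lie in different connected components. By Lemma \ref{global} again, $\pi$ maps each of these components into $\bc$, whose radius is $\delta^2=4^{-\sqrt n}$. $\Box$

\begin{remark}
The homotopy $F\mapsto F(F^*F)^{-t/2}$, $0\le t\le1$, retracts $\Gamma_n^m$ onto the phase retrievable Parseval frames, so (i) and (ii) hold for these as well. Forgetting the order of the vectors divides the count by at most $m!=2^{O(n\log n)}$, which does not affect the exponent $n^3$.
\end{remark}

\begin{remark}
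The proof gives no explicit dimension from which (ii) holds, and it does not determine the best constant in the exponent. The components we construct are special. We do not know whether the component of a Gaussian frame of $4n-4$ vectors is typically almost rigid too.
\end{remark}

\end{document}
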